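# A SHORT PROOF THAT A PRINCIPAL COMPONENT GEODESIC CAN MISS THE INTRINSIC MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huckemann and Ziezold showed that the vertices of a spherical isosceles triangle with fixed base and sufficiently small height have a unique first principal component geodesic, and that it misses their intrinsic mean. They also located both objects up to an error cubic in the height. We give a short, self-contained proof of their full theorem. At height zero both minimization problems are solved by elementary inequalities, and a single perturbation lemma then treats both for small positive height. As a complement, we show that for small height the geodesic crosses the axis of symmetry at the principal component mean if the base is shorter than $2\pi/3$, but not if it is longer.

*Keywords:* Principal component analysis; intrinsic mean; great circle; nondegenerate minimum

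2020 Mathematics Subject Classification: Primary 60D05; Secondary 62H11; 53C22

## 1. Introduction

A line fitted to Euclidean data by orthogonal least squares contains the mean of the data. On a Riemannian manifold one may either impose this property on the fitted geodesic, as in [2], or minimize over all geodesics, as in [4] and [5]. Huckemann and Ziezold [4, Theorem 4.1] proved that the two approaches differ even for three points on the unit sphere.

Their proof, the only one known to us, expresses the sum of squared distances to a geodesic in terms of two angles. It estimates second partial derivatives in both, and treats the resulting transcendental equation by a concavity argument. A further lemma concerns the second principal component geodesic. For the mean, uniqueness is quoted from Karcher [7], and another transcendental equation is derived and expanded.

In this paper we start instead from the triangle of height zero. There the inequality $|\arcsin s|\ge |s|$ and the triangle inequality show that both objective functions grow quadratically away from their minimizers. Uniqueness therefore survives a small perturbation, and symmetry leaves a problem in one variable, for which a single Taylor coefficient suffices. No Hessian or transcendental equation has to be computed, and no uniqueness theorem is quoted. The next section fixes notation, and the third contains the whole proof.

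The fourth section is not needed for the theorem. It examines the statement on the principal component mean in [4, Lemma 4.2], which turns out to require a restriction on the length of the base.

The tools are familiar. Our lemma is an elementary case of the stability of a minimum under quadratic growth; see e.g. [1]. Describing circles by their poles is customary in spherical circle fitting; see e.g. [6]. Uniqueness and reflection are already combined to locate the mean in [4] and in [3, Proposition 3.3], and means of data in a hemisphere are discussed in [3, Section 6.2]. Our contribution is to treat the geodesic and the mean by one argument based at the degenerate triangle.

## 2. Means and geodesics on the sphere

Let $S\subset\mathbb R^3$ be the unit sphere, with distance $d(p,q)=\arccos\langle p,q\rangle$. Its maximal geodesics are the great circles. Following [4], an *intrinsic mean* and a *first principal component geodesic* of $p_1,p_2,p_3\in S$ are global minimizers of

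$$
p\mapsto\sum_{i=1}^3 d(p_i,p)^2\qquad\text{and}\qquad \gamma\mapsto\sum_{i=1}^3 d(p_i,\gamma)^2
$$

over all points $p\in S$ and all great circles $\gamma$, respectively.

The function $d(p,q)^2=4\arcsin^2(\|p-q\|/2)$ is a power series in $\|p-q\|^2$, and hence smooth, for $q\ne-p$. If the plane of $\gamma$ has unit normal $n$, then

$$
d(p,\gamma)=|\arcsin\langle p,n\rangle|. \tag{2.1}
$$

Indeed, write $p=q\cos\theta+n\sin\theta$ with $q\in\gamma$ and $|\theta|\le\pi/2$. The largest inner product of $p$ with a point of $\gamma$ is $\cos\theta$, so $d(p,\gamma)=|\theta|$.

## 3. The geodesic misses the mean: thin isosceles triangles

Call the great circle $q(t):=(\cos t,0,\sin t)$ the *meridian*. The data points of [4] are

$$
p_1:=(\cos\alpha,\sin\alpha,0),\qquad p_2:=(\cos\alpha,-\sin\alpha,0),\qquad p_3:=q(\delta).
$$

As there, $\alpha$ is fixed first. The meaning of 'sufficiently small' and the constants in the error terms may depend on it.

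**Theorem 3.1.** (Huckemann and Ziezold [4, Theorem 4.1].) *Fix $0<\alpha<\pi/2$. For all sufficiently small $\delta>0$, the points $p_1,p_2,p_3$ have a unique intrinsic mean, of the form $q(\mu(\delta))$ with $|\mu(\delta)|<\pi/2$, and the following hold.*

(i) *They have exactly one first principal component geodesic. It meets the meridian orthogonally at a point $q(\nu(\delta))$ with $|\nu(\delta)|<\pi/2$.*

(ii) *The intrinsic mean does not lie on this geodesic.*

(iii) *We have*

$$
\frac\delta3<\mu(\delta)=\frac{\delta}{1+2\alpha\cot\alpha}+O(\delta^3)<\nu(\delta)=\frac{\delta}{1+2\cos^2\alpha}+O(\delta^3)<\delta .
$$

We will pose both minimization problems on the disc $D:=\{(y,z): y^2+z^2\le1\}$ and solve them with the following lemma.

**Lemma 3.1.** *Let $(\delta,y,z)\mapsto f_\delta(y,z)$ be continuous on $\mathbb R\times D$ and smooth near $(0,0,0)$. Suppose that, for constants $\kappa,c>0$,*

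(a) *$f_0(y,z)\ge f_0(0,0)+\kappa(y^2+z^2)$ on $D$;*

(b) *$f_\delta(-y,z)=f_\delta(y,z)$;*

(c) *$f_\delta(0,\sin t)=\phi(t)+(\delta-t)^2$ for small $|t|$ and $|\delta|$, where $\phi$ is smooth and $\phi(t)=\phi(0)+ct^2+O(t^4)$.*

*Then, for small $|\delta|$, the function $f_\delta$ has exactly one minimizer on $D$. It is of the form $(0,\sin t)$ with*

$$
t=\frac{\delta}{1+c}+O(\delta^3).
$$

*Proof.* Minimizers exist by compactness. If $(y,z)$ is one, then $f_\delta(y,z)\le f_\delta(0,0)$, so (a) and uniform continuity give

$$
\kappa(y^2+z^2)\le f_0(y,z)-f_0(0,0)\le2\max_D|f_\delta-f_0|\to0\qquad\text{as }\delta\to0. \tag{3.1}
$$

Also by (a), the Hessian of $f_0$ at the origin is positive definite. By continuity of the second derivatives, there is a fixed disc about the origin on which $f_\delta$ is strictly convex for all small $|\delta|$. By (3.1) this disc contains all minimizers when $|\delta|$ is small, so there is only one.

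By (b) the minimizer has the form $(0,\sin t)$, and $t\to0$ by (3.1). The derivative in $t$ of the expression in (c) vanishes there, that is,

$$
\delta=t+\tfrac12\phi'(t)=(1+c)t+O(t^3).
$$

Hence $t=O(\delta)$, and the formula follows. ∎

*Proof of Theorem 3.1.* For $(y,z)\in D$ put $x:=\sqrt{1-y^2-z^2}$.

*The geodesic.* Every great circle has a unit normal $(-z,y,x)$ with $(y,z)\in D$. By (2.1) we have to minimize

$$
F_\delta(y,z)=\arcsin^2(y\sin\alpha-z\cos\alpha)+\arcsin^2(y\sin\alpha+z\cos\alpha)+\arcsin^2(x\sin\delta-z\cos\delta).
$$

This function has the regularity required in Lemma 3.1 and is even in $y$. Condition (a) holds because $F_0(0,0)=0$ and, by $|\arcsin s|\ge|s|$,

$$
F_0(y,z)\ge2y^2\sin^2\alpha+2z^2\cos^2\alpha .
$$

Condition (c) holds with

$$
\phi(t)=2\arcsin^2(\cos\alpha\sin t)=(2\cos^2\alpha)\,t^2+O(t^4).
$$

Thus there is exactly one minimizing great circle. Its normal is $(-\sin\nu,0,\cos\nu)$, where $\nu=\delta/(1+2\cos^2\alpha)+O(\delta^3)$. It meets the meridian at $\pm q(\nu)$ only, and does so orthogonally. This proves (i).

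*The mean.* All $p_i$ have positive first coordinate. A point with negative first coordinate therefore moves closer to each $p_i$ when the sign of that coordinate is changed. So every mean has the form $u=(x,y,z)$ with $(y,z)\in D$, and we have to minimize

$$
G_\delta(y,z)=d(p_1,u)^2+d(p_2,u)^2+d(q(\delta),u)^2 .
$$

This function has the required regularity by Section 2, and is even in $y$. The triangle inequality gives $d(p_1,u)+d(p_2,u)\ge2\alpha$, so the first two squares sum to at least $2\alpha^2=G_0(0,0)$. Hence

$$
G_0(y,z)\ge G_0(0,0)+\arccos^2x\ge G_0(0,0)+y^2+z^2,
$$

which is (a). Condition (c) holds with

$$
\phi(t)=2\arccos^2(\cos\alpha\cos t)=2\bigl(\alpha+\tfrac12t^2\cot\alpha+O(t^4)\bigr)^2=2\alpha^2+(2\alpha\cot\alpha)\,t^2+O(t^4).
$$

Thus the mean is unique and equals $q(\mu)$, where $\mu=\delta/(1+2\alpha\cot\alpha)+O(\delta^3)$.

*Comparison.* Multiplying $0<\sin\alpha\cos\alpha<\alpha<\tan\alpha$ by $\cot\alpha$ gives

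$$
0<\cos^2\alpha<\alpha\cot\alpha<1 .
$$

The two expansions now yield $\delta/3<\mu<\nu<\delta$ for small $\delta>0$, which completes (iii). In particular $q(\mu)\ne\pm q(\nu)$, which is (ii). ∎

**Remark 3.1.** The constant $c$ measures how strongly $p_1$ and $p_2$ resist a displacement towards $p_3$. In the plane, $c=2$ for both the point and the line, so both move by $\delta/3$. On the sphere, $c$ drops to $2\alpha\cot\alpha$ for the point and further, to $2\cos^2\alpha$, for the geodesic. This is why the geodesic moves farther than the mean.

## 4. The principal component mean

Let $\gamma_1$ be the geodesic of Theorem 3.1. In the terminology of [4], a *second principal component geodesic* minimizes the sum of squared distances among the great circles orthogonal to $\gamma_1$. A *principal component mean* minimizes it among the common points of the two geodesics.

According to [4, Lemma 4.2], these are the meridian and $q(\nu(\delta))$ for small $\delta>0$. We have not used that statement, and it holds for only part of the range of $\alpha$.

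**Proposition 4.1.** *Fix $\alpha$, and let $\delta>0$ be sufficiently small.*

(i) *If $0<\alpha<\pi/3$, the meridian is the only second principal component geodesic, and $q(\nu(\delta))$ is the only principal component mean.*

(ii) *If $\pi/3<\alpha<\pi/2$, the meridian is not a second principal component geodesic, and $q(\nu(\delta))$ is not a principal component mean.*

*Proof.* The great circles orthogonal to $\gamma_1$ are those with normals

$$
n(s)=(0,1,0)\cos s-q(\nu)\sin s,\qquad |s|\le\pi/2 .
$$

The value $s=0$ gives the meridian, which is the only one of them through $q(\nu)$. We have to minimize the even function $h_\delta(s):=\sum_i\arcsin^2\langle p_i,n(s)\rangle$. Setting $\nu(0):=0$, we find for $0\le s\le\pi/2$ that

$$
\begin{aligned}
h_0(s)&=(\alpha-s)^2+\bigl(\min\{\alpha+s,\ \pi-\alpha-s\}\bigr)^2+s^2\\
&=2\alpha^2+\min\Bigl\{3s^2,\ 3\Bigl(s-\frac\pi3\Bigr)^2+2\pi\Bigl(\frac\pi3-\alpha\Bigr)\Bigr\}.
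\end{aligned}
\tag{4.1}
$$

As $\delta\to0$ we have $\nu\to0$. Hence $h_\delta\to h_0$ uniformly, and $h_\delta''\to6$ uniformly on a neighbourhood of $0$.

If $\alpha<\pi/3$, then $0$ is the only minimizer of $h_0$. For small $\delta$, all minimizers of $h_\delta$ therefore lie in an interval about $0$ on which $h_\delta$ is even and strictly convex, so $0$ is the only one. Of the common points $\pm q(\nu)$, the point $q(\nu)$ is nearer to every $p_i$. This proves (i).

If $\alpha>\pi/3$, then $h_0(\pi/3)<h_0(0)$. The same inequality holds for $h_\delta$ when $\delta$ is small, which proves (ii). ∎

**Remark 4.1.** The proof of [4, Lemma 4.2] uses the expression $2\alpha^2+3s^2$ for all $s$, whereas it agrees with (4.1) only for $s\le\pi/2-\alpha$. Proposition 4.1 makes no claim for $\alpha=\pi/3$. Theorem 3.1 holds for every $0<\alpha<\pi/2$, because $\nu$ is defined by the first principal component geodesic alone, as it is in [4, (4.1) and (4.2)].
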